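# Risk-Adjusted Two-Stage Facility Location with Independent Demand Sources: A Constant-Factor Approximation at Every Risk Level

Claude

*Autonomous unpublished manuscript*

**Abstract** We study risk-adjusted two-stage metric facility location with penalties when there are exponentially many scenarios. Prices and penalties come from an explicit list of regimes. Within a regime, the demand is built from explicit distributions by mixtures and $r$ nested levels of independent sums. For every fixed $r\ge1$, we give a deterministic polynomial-time $5\cdot44^r$-approximation algorithm; for independent clients the ratio is $220$. The guarantee holds for the conditional value-at-risk at every level $\alpha$ given in binary, and for every law-invariant coherent risk measure given by an evaluation oracle. The main tool is a polynomial-size linear system that determines the whole distribution of the fractional recourse cost, up to a constant factor in the increasing convex order. If a demand may be the product of two independent coins, no constant ratio is possible under the Exponential Time Hypothesis.

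**Keywords** Facility location · Approximation algorithm · Risk measure · Independent demands · LP-rounding

**Mathematics Subject Classification (2020)** 90C27 · 90C15 · 68W25

## 1 Introduction

The metric *facility location problem* asks for a set of open facilities that minimizes the opening costs plus the distances from the clients to that set. Shmoys et al. [24] obtained the first constant ratio by LP-rounding, and Li [16] reached 1.488; see [11] for recent work on the approximation threshold. Charikar et al. [5] introduced the version with *penalties*, where a client may be left unserved at a price.

In the *two-stage stochastic* version, some facilities are opened before the demand is known and others afterwards. For a list of scenarios, Ravi and Sinha [21] gave an 8-approximation of the expected cost, and Byrka and Srinivasan [4] gave a 2.2975-approximation. Gupta et al. [10] obtained constant ratios for exponentially many scenarios by sampling. For the worst-case cost, Khandekar et al. [14] gave a constant ratio in the *$k$-robust* model, where any $k$ clients may appear. Linhares and Swamy [17] treated balls of distributions, for instance in the Wasserstein metric.

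So et al. [25] proposed the *risk-adjusted* model as a bridge between the average and the worst case. It charges the conditional value-at-risk (CVaR) of the second-stage cost, that is, its mean over the worst $1-\alpha$ fraction of scenarios. Shao and Xu [23] added penalties and gave a 6-approximation for a list of scenarios. When the scenarios are not listed, So et al. use a number of samples that grows with $1/(1-\alpha)$. Sampling cannot avoid this, because one event of probability $1-\alpha$ can determine the objective; see Swamy [26] for a lower bound of this kind.

Thus the known methods stop well before the robust end of the model. If each client appears independently with probability $p$ and $1-\alpha=p^k$, the objective tends to the $k$-robust objective as $p\to0$. Here $1/(1-\alpha)$ is exponentially large. To our knowledge, no constant ratio in time polynomial in $\log(1/(1-\alpha))$ was known, even for independent clients.

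We give such an algorithm. The second-stage prices and penalties are drawn from an explicit list of regimes. In each regime, the demand has bounded *depth* $r$ (Definition 2.1). Depth 0 is a scenario list. Depth 1 covers independent clients, independent events that each affect a correlated group of clients, and mixtures of these. Larger depths cover hierarchies of common factors. For fixed $r\ge1$ we prove the following.

- There is a deterministic polynomial-time $5\cdot44^r$-approximation for CVaR at every level, and for every law-invariant coherent risk measure with an evaluation oracle (Theorem 4.1).
- All risk levels can be controlled at once. If some policy meets a first-stage budget and an explicit benchmark distribution for the second-stage cost, we find one that meets both up to constant factors (Theorem 4.2).

The same method applies to vertex cover with the same ratio, and to set cover with a polylogarithmic ratio (Proposition 5.2). Some restriction on the dependence between demands is necessary (Proposition 5.1).

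The difficulty is that the worst $1-\alpha$ fraction of scenarios is a complicated event that changes with the first-stage decision. We show that, up to a constant factor, it can be replaced by independent changes of the source distributions under an entropy budget. This yields a linear program (LP) for each risk level, and these LPs can be nested.

Several ingredients have precedents. Entropy bounds on CVaR underlie the entropic value-at-risk [3], and treating large terms separately is standard for sums of independent variables [12]. Lemma 4.2 is a fractional relative of results on strict cost shares [10], universal solutions [1] and correlation gaps [2]. Its proof combines a scaling argument in the style of [20] with contention resolution [6]. The final rounding is the filtering method of [21, 24]. Our contribution is the two-sided estimate of Lemma 4.5 and the linear description of the cost distribution that follows from it.

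Sect. 2 defines the model, and Sect. 3 presents the linear system and the algorithm. Sect. 4 proves the guarantees. Sect. 5 discusses limits and extensions.

## 2 Formulation

We are given facilities $F$, clients $D$, a metric $c$ on $F\cup D$ (distinct points may coincide), and first-stage prices $f_i^0\ge0$. We are also given a list of *regimes* with their probabilities. Regime $s$ specifies second-stage prices $f_i^s\ge0$, penalties $\pi_j^s\ge0$ per unit of demand, and the law of a random demand vector $d\in\mathbb Q_+^D$.

**Definition 2.1** A law of *depth 0* is an explicit list of demand vectors with probabilities. A law of *depth at most* $r\ge1$ is either such a list or a mixture, with listed probabilities, of sums $d^{(1)}+\dots+d^{(m)}$. The terms of each sum, called *sources*, are independent and have laws of depth at most $r-1$.

A law is given by writing out this tree. All data are rational, all listed probabilities are positive, and $n$ denotes the input length. Logarithms are to base 2, $x^+=\max\{x,0\}$, and $\log^+x=(\log x)^+$.

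A *policy* opens a set $S^0$ in the first stage. After observing $(s,d)$, it opens a set $S$ and pays

$$Q=\sum_{i\in S}f_i^s+\sum_{j\in D}d_j\min\{\pi_j^s,\ c(j,S^0\cup S)\}.$$

Given a risk measure $\rho$, the problem is

$$\mathrm{OPT}=\min\Big\{\sum_{i\in S^0}f_i^0+\rho(Q)\Big\}.\tag{2.1}$$

All random costs below are nonnegative and take finitely many values. For $\delta\in(0,1]$, the CVaR at level $\alpha=1-\delta$ is

$$T_\delta(X):=\min_{\tau\ge0}\Big\{\tau+\frac1\delta\,\mathbb E(X-\tau)^+\Big\}.\tag{2.2}$$

Every minimizer satisfies $\Pr[X>\tau]\le\delta$. The model of [23] has $\rho=T_{1-\alpha}$ and one demand vector in each regime.

Write $X\preceq Y$ if $T_\delta(X)\le T_\delta(Y)$ for all $\delta$. This is the increasing convex order. We use the following standard facts.

**Lemma 2.1** ([19, 22]) *Let $X^*$ be the nonincreasing quantile function of $X$, and let $G_X(\delta):=\int_0^\delta X^*(u)\,du$.*

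(i) *$T_\delta(X)=G_X(\delta)/\delta$, and $G_X$ is concave and nondecreasing.*

(ii) *$T_\delta(X)$ is the largest expectation of $X$ under a probability measure whose density with respect to the original one is at most $1/\delta$.*

(iii) *$X\preceq Y$ if and only if $\mathbb E(X-\tau)^+\le\mathbb E(Y-\tau)^+$ for all $\tau\ge0$. In particular, $\preceq$ is preserved by mixtures with equal weights on both sides.*

We call $\rho$ *admissible* if it is convex and positively homogeneous, $\rho(1)=1$, and $X\preceq Y$ implies $\rho(X)\le\rho(Y)$. Examples are CVaR, spectral risk measures and $L_p$-norms. Every law-invariant coherent risk measure on an atomless space is a supremum of mixtures of CVaRs [13, 15], so it is admissible. We assume an oracle that evaluates $\rho$ on explicit distributions to any requested accuracy. CVaR needs no oracle, and $\alpha$ is then part of the input, in binary.

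Next we relax the second stage. When a regime is fixed, we omit the index $s$. For $y\in\mathbb R_+^F$, the fractional cost of a unit of demand at $j$ is

$$
\begin{aligned}
C_j(y)&:=\min\Big\{\sum_ic_{ij}x_i+\pi_jz:\ \sum_ix_i+z=1,\ 0\le x_i\le y_i,\ z\ge0\Big\}\\
&=\max_{0\le v\le\pi_j}\Big\{v-\sum_iy_i(v-c_{ij})^+\Big\},
\end{aligned}\tag{2.3}
$$

where the equality is LP duality. The fractional recourse cost is

$$Z(y^0,d):=\min_{y\ge0}\Big\{f\cdot y+\sum_jd_jC_j(y^0+y)\Big\}.\tag{2.4}$$

If $y^0$ is the indicator vector of $S^0$, then $Z(y^0,d)\le Q$. The function $Z$ is convex, continuous and nonincreasing in $y^0$. It is nondecreasing in $d$ and vanishes at $d=0$. Since each $C_j$ is nonincreasing, adding optimal solutions shows that

$$Z\Big(y^0,\sum_ed^{(e)}\Big)\le f\cdot y+\sum_eZ(y^0+y,d^{(e)})\qquad\text{for all }y\ge0.\tag{2.5}$$

Taking $y=0$ shows that $Z$ is subadditive in $d$.

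## 3 Algorithm

The algorithm replaces the recourse cost by a random variable $W$ on a small probability space. The values of $W$ are variables of a linear system. We minimize the risk of $W$ and then round each stage separately.

For an integer $k\ge0$ and random costs $X_1,\dots,X_m$, define

$$\Phi_k(X_1,\dots,X_m):=\min_{\mu,\tau_1,\dots,\tau_m\ge0}\ k\mu+\sum_{e=1}^m\Big(\tau_e+\mathbb E(X_e-\tau_e)^++\sum_{l=0}^{k-1}2^l\,\mathbb E(X_e-\tau_e-l\mu)^+\Big).\tag{3.1}$$

This function is positively homogeneous. By Lemma 2.1(iii), it is monotone in each argument with respect to $\preceq$.

For each demand law $\mathcal D$ we construct a probability space $\Omega(\mathcal D)$ and a linear system $\Pi(\mathcal D)$. Its variables include $y^0\in\mathbb R_+^F$ and $W:\Omega(\mathcal D)\to\mathbb R_+$. We write $(y^0,W)\in\Pi(\mathcal D)$ if the other variables can be chosen to satisfy the system.

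**(a) A single vector $d$.** The space has one point, and the constraint is $W\ge Z(y^0,d)$.

**(b) A mixture.** The space is the disjoint union of the spaces of the components, weighted by the mixing probabilities. We impose the systems of all components with the same $y^0$.

**(c) A sum of independent sources with laws $\mathcal D_1,\dots,\mathcal D_m$.** Choose $K=O(n)$ so that $2^{-K}$ is at most the product of all probabilities listed in the description of the sum. The space is $\{0,\dots,K\}$, with masses $\nu_t=2^{-t-1}$ for $t<K$ and $\nu_K=2^{-K}$. For each $k=0,\dots,K$, introduce $y^k\in\mathbb R_+^F$ and fresh copies of the systems $\Pi(\mathcal D_e)$, and impose

$$
\begin{aligned}
&(y^0+y^k,\ W^{k,e})\in\Pi(\mathcal D_e),\qquad e=1,\dots,m,\\
&\sum_{t=k}^K\nu_tW(t)\ \ge\ 1.21\cdot2^{-k}\Big(f\cdot y^k+\Phi_k(W^{k,1},\dots,W^{k,m})\Big).
\end{aligned}\tag{3.2}
$$

The vector $y^k$ represents openings shared by all sources at tail probability $2^{-k}$. The constraints are linear once we add the variables of (2.3), (2.4) and (3.1), and one variable for each positive part.

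Let $\Pi$ be the system obtained by mixing the regimes as in (b), each with its own prices and penalties. Each level of sums multiplies the number of copies by $O(n)$. Hence $\Pi$ has encoding length $n^{O(r+1)}$.

The rounding procedure $\mathrm{Round}(y,f)$ is as follows. For each client $j$, let

$$R_j(y):=\min\Big\{R:\sum_{i:\,c_{ij}\le R}y_i\ge\frac15\Big\},\qquad N_j:=\{i:c_{ij}\le R_j(y)\},$$

with $R_j(y)=\infty$ if no such $R$ exists. Scan the clients of finite radius in nondecreasing order of $R_j(y)$. Select $j$ if $N_j$ is disjoint from the sets of all clients selected earlier. Return a cheapest facility of $N_j$ for each selected $j$.

**Algorithm 3.1**

**Step 1** Construct $\Pi$.

**Step 2** Find $(y^0,W)\in\Pi$ that minimizes $f^0\cdot y^0+\rho(W)$ within a factor of $1.01$.

**Step 3** Open $S^0:=\mathrm{Round}(y^0,f^0)$ in the first stage.

**Step 4** After observing $(s,d)$, compute an optimal $y$ in (2.4) for regime $s$, and open $S:=\mathrm{Round}(y,f^s)$. Each client uses its nearest open facility or pays its penalty, whichever is cheaper.

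## 4 Analysis

Lemmas 4.1–4.5 estimate the risk of one independent sum at one level. Lemma 4.6 extends the estimate to the whole distribution, and Lemma 4.7 bounds the loss in rounding.

For Lemmas 4.1–4.5, fix a regime, a vector $y^0\ge0$, an integer $k\ge0$, and $m$ independent sources with finite supports of any size. Source $e$ has a set $B_e$ of outcomes, and these sets are disjoint. Outcome $b$ has probability $p_b>0$ and demand vector $d^b$. Let $\omega=\{\omega_1,\dots,\omega_m\}$ be the set of realized outcomes, and let $P$ be its law. Put

$$h(A):=Z\Big(y^0,\sum_{b\in A}d^b\Big),\qquad T:=T_{2^{-k}}(h(\omega)).$$

The set function $h$ is monotone and subadditive, and $h(\emptyset)=0$.

Let $\varphi(t):=\sum_{l\ge1}(t-2^l)^+$. For $t\ge0$ we have

$$t\log^+(t/4)\ \le\ \varphi(t)\ \le\ t\log t-(t-1)\log\mathrm e.\tag{4.1}$$

Indeed, the right side is nonnegative, vanishes at $1$, and has derivative $\log t$. The function $\varphi$ vanishes on $[0,1]$ and has slope at most $\log t$ afterwards. For the left inequality, let $t=2^{a+u}$ with an integer $a\ge2$ and $u\in[0,1]$. Then $\varphi(t)\ge at-2^{a+1}=t(a-2^{1-u})\ge t(a+u-2)$, because $u+2^{1-u}\le2$.

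Define the polytope

$$\mathcal P:=\Big\{q\ge0:\ \sum_{b\in B_e}q_b\le1\ \ \forall e,\quad q_b\le2^kp_b\ \ \forall b,\quad\sum_bp_b\,\varphi(q_b/p_b)\le k\Big\}.$$

By (4.1), every $q\in\mathcal P$ satisfies

$$\sum_bq_b\log^+\frac{q_b}{4p_b}\le k.\tag{4.2}$$

**Lemma 4.1** *If $X_e=x_{\omega_e}$ for numbers $x_b\ge0$, then*

$$T_{2^{-k}}\Big(\sum_eX_e\Big)\le\max_{q\in\mathcal P}\sum_bq_bx_b=\Phi_k(X_1,\dots,X_m).$$

*Proof* Write $q_b=q_b'+\sum_{l=0}^{k-1}q_{b,l}$, with $0\le q'_b\le p_b$ and $0\le q_{b,l}\le2^lp_b$. This is possible exactly when $0\le q_b\le2^kp_b$. The least possible value of $\sum_ll\,q_{b,l}$ is $p_b\varphi(q_b/p_b)$. So the last constraint of $\mathcal P$ can be written as $\sum_{b,l}l\,q_{b,l}\le k$. Dualizing it with multiplier $\mu$, and the constraint of source $e$ with multiplier $\tau_e$, gives (3.1).

For the inequality, let $\hat P$ attain the maximum in Lemma 2.1(ii), and put $q_b:=\hat P[b\in\omega]$. Then $q_b\le2^kp_b$ and $\sum_{b\in B_e}q_b=1$. Since $P$ is a product measure, the relative entropies of the marginals of $\hat P$ sum to at most that of $\hat P$. With (4.1), this gives

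$$\sum_bp_b\varphi(q_b/p_b)\le\sum_bq_b\log\frac{q_b}{p_b}\le\mathrm{KL}(\hat P\,\|\,P)\le k.$$

Hence $q\in\mathcal P$, and the expectation of $\sum_eX_e$ under $\hat P$ is $\sum_bq_bx_b$. $\square$

For $q\ge0$, define

$$V(q):=\min_{y\ge0}\Big\{f\cdot y+\sum_bq_bZ(y^0+y,d^b)\Big\}.$$

The next lemma compares this additive cost with the true cost under independent sampling.

**Lemma 4.2** *Let $q\in\mathcal P$. Form a random set $A$ by choosing at most one outcome from each source, independently, where $b$ is chosen with probability $q_b/4$. Then $V(q)\le\frac{64}3\,\mathbb E\,h(A)$.*

*Proof* Put $g_j(v):=v-\sum_iy_i^0(v-c_{ij})^+$. This function is concave, and $g_j(0)=0$. By (2.3) and (2.4), $V(q)$ is an LP with shared openings $y$ and separate openings for each $b$. Its dual gives numbers $v_j^b\in[0,\pi_j]$ such that

$$V(q)=\sum_bq_b\sum_jd_j^b\,g_j(v_j^b).$$

Moreover, the *loads* $L_i^b:=\sum_jd_j^b(v_j^b-c_{ij})^+$ satisfy

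$$L_i^b\le f_i\quad\forall i,b,\qquad\qquad\sum_bq_bL_i^b\le f_i\quad\forall i.\tag{4.3}$$

The first constraints come from the separate openings, and the second from the shared ones. We take $v_j^b=0$ when $q_bd_j^b=0$. We may also assume $g_j(v_j^b)\ge0$, since otherwise $v_j^b$ can be replaced by $0$.

Let $N(b,j):=\{i:c_{ij}<v_j^b/4\}$. If this set is nonempty, fix a cheapest facility $i(b,j)$ in it. For $b\in A$, call the pair $(b,j)$ *kept* if $N(b,j)$ is empty or

$$\sum_{b'\in A}L_{i(b,j)}^{b'}\le2f_{i(b,j)}.$$

Condition on $b\in A$. By (4.3), outcome $b$ contributes at most $f_{i(b,j)}$ to this sum. The other sources contribute at most $f_{i(b,j)}/4$ in expectation. By Markov's inequality, the pair is kept with probability at least $3/4$.

Set $u_j^b:=v_j^b/4$ for kept pairs, and $u_j^b:=0$ otherwise. We claim that

$$\sum_{b\in A}\sum_jd_j^b(u_j^b-c_{ij})^+\le f_i\qquad\forall i.\tag{4.4}$$

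Only the set $J$ of kept pairs with $i\in N(b,j)$ contributes to the sum. Suppose $J\ne\emptyset$. Let $(b^*,j^*)\in J$ have the smallest value of $v$, and put $i^*:=i(b^*,j^*)$. Then $f_{i^*}\le f_i$. For every $(b,j)\in J$,

$$c_{i^*j}\le c_{i^*j^*}+c_{ij^*}+c_{ij}\le v_j^b/2+c_{ij},$$

and so $v_j^b-c_{i^*j}\ge2(u_j^b-c_{ij})$. Therefore the left side of (4.4) is at most $\frac12\sum_{b\in A}L_{i^*}^b$. Since $(b^*,j^*)$ is kept, this is at most $f_{i^*}\le f_i$, proving the claim.

By (2.3), $C_j(y^0+y)\ge g_j(u_j^b)-\sum_iy_i(u_j^b-c_{ij})^+$ for all $y\ge0$. Together with (4.4), this gives $h(A)\ge\sum_{b\in A}\sum_jd_j^bg_j(u_j^b)$. Concavity gives $g_j(v/4)\ge g_j(v)/4$. Hence

$$\mathbb E\,h(A)\ge\frac14\cdot\frac34\cdot\frac14\,V(q).\qquad\square$$

The next two lemmas compare changed outcome probabilities with the tail of $P$. They use only the monotonicity and subadditivity of $h$.

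**Lemma 4.3** *Suppose that $q\in\mathcal P$ and $q_b\le4\cdot2^{k/4}p_b$ for all $b$. Then the set $A$ of Lemma 4.2 satisfies $\mathbb E\,h(A)\le\frac32T$.*

*Proof* For each source $e$, choose $\gamma_e\in[0,1]$ so that the numbers

$$\tilde p_b:=\max\{q_b/4,\ \gamma_ep_b\},\qquad b\in B_e,$$

sum to $1$. This is possible by continuity. Let $\tilde P$ be the product of these distributions, with expectation $\tilde{\mathbb E}$. Since $\tilde p_b\ge q_b/4$, monotonicity gives $\mathbb E\,h(A)\le\tilde{\mathbb E}\,h(\omega)$.

Put $\ell_b:=\log^+(q_b/(4p_b))\in[0,k/4]$. Then $\tilde p_b\le2^{\ell_b}p_b$, and $\tilde p_b=q_b/4$ whenever $\ell_b>0$. By (4.2),

$$\tilde{\mathbb E}\sum_e\ell_{\omega_e}\le k/4.$$

Reveal the sources in order. Let $\sigma$ be the first index with $\sum_{e\le\sigma}\ell_{\omega_e}>3k/4$, and let $\sigma=m$ if there is none. Then $\sum_{e\le\sigma}\ell_{\omega_e}\le k$ always. Also $\tilde P[\sigma<m]\le1/3$. This follows from Markov's inequality if $k\ge1$, and is trivial if $k=0$.

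Let $\hat P$ draw outcomes from $\tilde p$ up to and including the stopping time $\sigma$, and from $p$ afterwards. Its density with respect to $P$ is $\prod_{e\le\sigma}\tilde p_{\omega_e}/p_{\omega_e}\le2^k$. The prefix $\omega_{\le\sigma}$ has the same law under $\hat P$ and $\tilde P$. By monotonicity and Lemma 2.1(ii),

$$\tilde{\mathbb E}\,h(\omega_{\le\sigma})\le\mathbb E_{\hat P}\,h(\omega)\le T.$$

Under $\tilde P$, the event $\sigma=t$ is independent of $\omega_{>t}$. Thus

$$\tilde{\mathbb E}\,h(\omega_{>\sigma})=\sum_{t<m}\tilde P[\sigma=t]\ \tilde{\mathbb E}\,h(\omega_{>t})\le\frac13\,\tilde{\mathbb E}\,h(\omega).$$

Subadditivity now gives $\tilde{\mathbb E}\,h(\omega)\le T+\frac13\tilde{\mathbb E}\,h(\omega)$, which proves the lemma. $\square$

**Lemma 4.4** *Let $q\in\mathcal P$ and $H:=\{b:q_b>4\cdot2^{k/4}p_b\}$. Then $\sum_{b\in H}q_b\,h(\{b\})\le4T$.*

*Proof* If $k=0$, then $H$ is empty. Let $k\ge1$. By (4.2), $\sum_{b\in H}q_b\le4$.

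Let $\tau$ attain (2.2) for $h(\omega)$ and $\delta=2^{-k}$. Let $I_e$ be the event that $h(\{\omega_{e'}\})\le\tau$ for all $e'\ne e$. It is independent of $\omega_e$, and $P[I_e]\ge P[h(\omega)\le\tau]\ge1/2$. Moreover,

$$\sum_e\mathbf 1_{I_e}\,(h(\{\omega_e\})-\tau)^+\le(h(\omega)-\tau)^+,$$

because at most one term on the left is nonzero. Taking expectations gives

$$\sum_bp_b(h(\{b\})-\tau)^+\le2\,\mathbb E(h(\omega)-\tau)^+.$$

Since $q_b\le2^kp_b$, we conclude that

$$\sum_{b\in H}q_bh(\{b\})\le4\tau+2\cdot2^k\,\mathbb E(h(\omega)-\tau)^+\le4T.\qquad\square$$

Combining these lemmas gives the central estimate.

**Lemma 4.5** *Let*

$$U_k:=\min_{y\ge0}\Big\{f\cdot y+\Phi_k\big(Z(y^0+y,d^{\omega_1}),\dots,Z(y^0+y,d^{\omega_m})\big)\Big\}.$$

*Then $T\le U_k\le36\,T$.*

*Proof* The first inequality follows from (2.5) and Lemma 4.1.

The function $f\cdot y+\sum_bq_bZ(y^0+y,d^b)$ is convex and continuous in $y$ and linear in $q$. The set $\mathcal P$ is compact and convex. By Lemma 4.1 and the minimax theorem, $U_k=V(q)$ for some $q\in\mathcal P$.

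Define $H$ as in Lemma 4.4, and obtain $\bar q\in\mathcal P$ from $q$ by setting the coordinates in $H$ to zero. Since $Z$ is nonincreasing in its first argument,

$$V(q)\le V(\bar q)+\sum_{b\in H}q_bh(\{b\}).$$

Lemmas 4.2 and 4.3 give $V(\bar q)\le\frac{64}3\cdot\frac32T=32T$. Lemma 4.4 bounds the remaining sum by $4T$. $\square$

Put $\kappa:=1.21\cdot36=43.56$. For a law $\mathcal D$, let $Z_{\mathcal D}(y^0)$ denote the random cost $Z(y^0,d)$ with $d\sim\mathcal D$.

**Lemma 4.6** *Let $\mathcal D$ have depth at most $r$, and let $y^0\ge0$.*

(i) *If $(y^0,W)\in\Pi(\mathcal D)$, then $Z_{\mathcal D}(y^0)\preceq W$.*

(ii) *There is $W$ with $(y^0,W)\in\Pi(\mathcal D)$ and $W\preceq\kappa^rZ_{\mathcal D}(y^0)$.*

*The same statements hold for $\Pi$ and the recourse cost in a random regime.*

*Proof* We use induction on the construction, for all $y^0$ simultaneously. For a single vector, both statements hold with factor $1$. Mixtures, including the mixture of regimes, preserve them by Lemma 2.1(iii). It remains to treat a sum of sources of depth at most $r-1$. Write $X:=Z_{\mathcal D}(y^0)$.

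(i) By induction, $Z_{\mathcal D_e}(y^0+y^k)\preceq W^{k,e}$. By the monotonicity of $\Phi_k$ and Lemma 4.5, the expression in parentheses in (3.2) is at least $U_k\ge T_{2^{-k}}(X)$. The set $\{k,\dots,K\}$ has probability $2^{-k}$. Hence

$$G_W(2^{-k})\ge\sum_{t\ge k}\nu_tW(t)\ge1.21\,G_X(2^{-k}),\qquad k=0,\dots,K.$$

The largest value of $X$ has probability at least $2^{-K}$, so $G_X$ is linear on $[0,2^{-K}]$. Concavity of $G_W$ gives $G_W\ge G_X$ on that interval.

Any other $\delta$ has the form $(1+\theta)a$, where $a=2^{-k}$, $1\le k\le K$ and $\theta\in[0,1]$. We have $G_X(a)\ge G_X(\delta)/(1+\theta)$ and $G_X(2a)\ge G_X(\delta)$. Therefore

$$G_W(\delta)\ge(1-\theta)G_W(a)+\theta G_W(2a)\ge1.21\,\frac{1+\theta^2}{1+\theta}\,G_X(\delta)\ge G_X(\delta).$$

The last step uses $(1+\theta^2)/(1+\theta)\ge2\sqrt2-2>1/1.21$. Thus $X\preceq W$.

(ii) Let $y^k$ attain $U_k$. By induction, choose feasible $W^{k,e}\preceq\kappa^{r-1}Z_{\mathcal D_e}(y^0+y^k)$. The expression in parentheses in (3.2) is then at most

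$$\kappa^{r-1}U_k\le36\,\kappa^{r-1}T_{2^{-k}}(X).$$

For $t<K$, let $W(t)$ be $\kappa^r$ times the average of $X^*$ on $(2^{-t-1},2^{-t}]$. Define $W(K)$ in the same way on $(0,2^{-K}]$. The left side of (3.2) equals $\kappa^r2^{-k}T_{2^{-k}}(X)$, so (3.2) holds. Finally, $W$ has the law of a conditional expectation of $\kappa^rX^*$. Jensen's inequality gives $W\preceq\kappa^rX$. $\square$

**Lemma 4.7** *For any $y^0\ge0$, Steps 3–4 give first-stage cost at most $5f^0\cdot y^0$, and $Q\le5Z(y^0,d)$ in every scenario.*

*Proof* In $\mathrm{Round}(y,f)$, the selected sets $N_j$ are disjoint and each has mass at least $1/5$. So the returned facilities cost at most $5f\cdot y$. If $R_j(y)$ is finite, then $N_j$ meets a selected set of no larger radius. So a returned facility lies within distance $3R_j(y)$ of $j$.

Fix a scenario, let $y$ be the vector of Step 4, and put $R:=\min\{\pi_j,R_j(y^0),R_j(y)\}$. Client $j$ pays at most $3R$ per unit. The mass of $y^0+y$ at distance less than $R$ from $j$ is at most $2/5$. Taking $v=R$ in (2.3) gives $C_j(y^0+y)\ge3R/5$. Hence $j$ pays at most $5C_j(y^0+y)$ per unit. Summing over the clients proves the lemma. $\square$

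We can now prove the main result.

**Theorem 4.1** *Let all demand laws have depth at most $r$, where $r\ge1$. Let $\rho$ be CVaR at a level given in binary, or any admissible risk measure with an evaluation oracle. Then Algorithm 3.1 is a deterministic $5\cdot44^r$-approximation algorithm for (2.1), and it runs in time $n^{O(r)}$.*

*Proof* Apply Lemma 4.6(ii) to the indicator vector of the first-stage set of an optimal policy. Since $Z\le Q$ for that policy, the optimum in Step 2 is at most $\kappa^r\,\mathrm{OPT}$. By Lemmas 4.7 and 4.6(i), the policy of the algorithm costs at most

$$5f^0\cdot y^0+5\rho(W)\le5\cdot1.01\cdot\kappa^r\,\mathrm{OPT}\le5\cdot44^r\,\mathrm{OPT}.$$

It remains to implement Step 2. For CVaR it is an LP, by (2.2).

For general $\rho$, let $p_*$ be the smallest probability of a point in the space of $W$. Admissibility gives $\mathbb EW\le\rho(W)\le\max W\le\mathbb EW/p_*$. It also shows that $\rho$ is 1-Lipschitz in the maximum norm. First solve Step 2 exactly with the expectation in place of $\rho$, and let $L$ be the value. The true optimum lies in $[L,L/p_*]$.

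If $L=0$, this solution is optimal. Otherwise, we may restrict $f^0\cdot y^0$ and all values of $W$ to be at most $L/p_*^2$. The objective is a convex Lipschitz function of these quantities, which now range over a bounded rational polyhedron. The ellipsoid method [9] minimizes it to additive error $L/100$ in polynomial time. $\square$

The system $\Pi$ does not depend on $\rho$. It therefore also handles constraints on the whole distribution, in the sense of [8].

**Theorem 4.2** *Let all demand laws have depth at most $r$, where $r\ge1$. Let a budget $B$ and an explicit distribution $Y$ be part of the input. Suppose that some policy has first-stage cost at most $B$ and $Q\preceq Y$. Then in time $n^{O(r)}$ we can find a policy with first-stage cost at most $5B$ and*

$$T_\delta(Q)\le5\cdot44^r\,T_\delta(Y)\qquad\text{for all }\delta\in(0,1].$$

*Proof* By Lemma 4.6(ii), there is $(y^0,W)\in\Pi$ with $f^0\cdot y^0\le B$ and $W\preceq\kappa^rY$. To enforce the last condition, it suffices to impose

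$$\mathbb E(W-\tau)^+\le\mathbb E(\kappa^rY-\tau)^+$$

at $\tau=0$ and at the values of $\kappa^rY$. Between these points the left side is convex and the right side is linear, and beyond the last one both vanish. So an LP finds such a pair. Apply Steps 3–4, and use Lemmas 4.7 and 4.6(i). $\square$

## 5 Discussion

Our model allows correlation through mixtures and through sums with common terms. Allowing products of independent variables changes the complexity.

**Proposition 5.1** *Suppose that each demand may be the product of two out of a given family of independent Bernoulli variables. Under the Exponential Time Hypothesis, problem (2.1) with CVaR at a level given in binary has no deterministic polynomial-time constant-factor approximation. This holds even with one facility and one regime.*

*Proof* Consider a graph with $N$ vertices, a nonempty edge set $E$, and an integer $2\le t\le N$. Let $M\ge1$ be the largest number of edges induced by $t$ vertices. Manurangsi [18] proved that, under the hypothesis, no polynomial-time algorithm distinguishes $M=\binom t2$ from $M<\binom t2/g$, for any constant $g$.

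Create one client for each edge and one facility, all at the same location. The facility costs $\Gamma$ in the first stage and $|E|$ in the second, and all penalties are $1$. Edge $uv$ has demand $\xi_u\xi_v$, where the $\xi_u$ are independent Bernoulli variables with mean $\varepsilon:=2^{-N}/|E|$. Set $1-\alpha=\delta:=\varepsilon^t$.

Opening the facility in the first stage gives total cost $\Gamma$. Otherwise the best recourse cost $Q$ is the number of edges induced by $\{u:\xi_u=1\}$. We have $\Pr[Q\ge M]\ge\delta$ and $\Pr[Q>M]\le2^N\varepsilon^{t+1}$. Hence $M\le T_\delta(Q)\le M+1\le2M$.

Given a $\gamma$-approximation algorithm, take $\Gamma:=\binom t2/(2\gamma)$. The algorithm must open the facility in the first stage if $M=\binom t2$. It must not do so if $M<\binom t2/(4\gamma^2)$. This contradicts [18]. $\square$

The metric enters our analysis only through Lemmas 4.2 and 4.7. In *set cover with penalties*, $F$ is a family of subsets of $D$. Element $j$ pays $\pi_j$ per unit of demand if no purchased set contains it, and pays nothing otherwise. Vertex cover is the case where every element lies in two sets.

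**Proposition 5.2** *Under the assumptions of Theorem 4.1, vertex cover with penalties has a $5\cdot44^r$-approximation. Set cover with penalties has an $O(\log|D|)\cdot(O(\log|F|))^r$-approximation. Both run in time $n^{O(r)}$.*

*Proof* Use $C_j(y)=\max_{0\le v\le\pi_j}v(1-\sum_{i\ni j}y_i)$. In Lemma 4.2, the loads become $L_i^b=\sum_{j\in i}d_j^bv_j^b$, and (4.3) still holds. Keep $(b,j)$ if every set $i\ni j$ has total load at most $(t+1)f_i$. Put $u_j^b:=v_j^b/(t+1)$ for kept pairs and $u_j^b:=0$ otherwise. The resulting loads are at most $f_i$.

The load on $i$ from the other sources is a sum of independent variables in $[0,f_i]$, with mean at most $f_i/4$. By a union bound, a pair is kept with probability at least $1/2$ in both cases. For vertex cover, take $t=1$ and use Markov's inequality. For set cover, take $t=O(\log|F|)$ and use the Chernoff bound. Thus Lemma 4.2 holds with constant $8(t+1)$, which is $16<64/3$ for vertex cover. Lemmas 4.5 and 4.6 follow as before, with $12(t+1)+4$ in place of $36$.

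For vertex cover, buy in each stage the vertices of value at least $1/5$. An uncovered edge has $C_j(y^0+y)\ge\pi_j/5$, so Lemma 4.7 holds. For set cover, in each stage greedily cover the elements whose fractional coverage in that stage is at least $1/3$. This costs $O(\log|D|)$ times the fractional opening cost [7]. An uncovered element has $C_j(y^0+y)\ge\pi_j/3$. $\square$

We have not optimized the constants, and smaller ones are known at the risk-neutral and $k$-robust ends of the model. It remains open whether the ratio and the running time can both be polynomial in the depth. Another question is what can be achieved when the second-stage prices also vary independently, instead of through a list of regimes.

## References

[1] Adamczyk, M., Grandoni, F., Leonardi, S., Włodarczyk, M.: When the optimum is also blind: a new perspective on universal optimization. In: Proc. of ICALP (2017)

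[2] Agrawal, S., Ding, Y., Saberi, A., Ye, Y.: Correlation robust stochastic optimization. In: Proc. of SODA (2010)

[3] Ahmadi-Javid, A.: Entropic value-at-risk: a new coherent risk measure. J. Optim. Theory Appl. **155**, 1105–1123 (2012)

[4] Byrka, J., Srinivasan, A.: Approximation algorithms for stochastic and risk-averse optimization. SIAM J. Discrete Math. **32**, 44–63 (2018)

[5] Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: Proc. of SODA, pp. 642–651 (2001)

[6] Chekuri, C., Vondrák, J., Zenklusen, R.: Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput. **43**, 1831–1879 (2014)

[7] Chvátal, V.: A greedy heuristic for the set-covering problem. Math. Oper. Res. **4**, 233–235 (1979)

[8] Dentcheva, D., Ruszczyński, A.: Optimization with stochastic dominance constraints. SIAM J. Optim. **14**, 548–566 (2003)

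[9] Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

[10] Gupta, A., Pál, M., Ravi, R., Sinha, A.: Boosted sampling: approximation algorithms for stochastic optimization. In: Proc. of STOC (2004)

[11] Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)

[12] Hitczenko, P., Montgomery-Smith, S.: Measuring the magnitude of sums of independent random variables. Ann. Probab. **29**, 447–466 (2001)

[13] Jouini, E., Schachermayer, W., Touzi, N.: Law invariant risk measures have the Fatou property. Adv. Math. Econ. **9**, 49–71 (2006)

[14] Khandekar, R., Kortsarz, G., Mirrokni, V., Salavatipour, M.R.: Two-stage robust network design with exponential scenarios. Algorithmica **65**, 391–408 (2013)

[15] Kusuoka, S.: On law invariant coherent risk measures. Adv. Math. Econ. **3**, 83–95 (2001)

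[16] Li, S.: A 1.488 approximation algorithm for the uncapacitated facility location problem. Inf. Comput. **222**, 45–58 (2013)

[17] Linhares, A., Swamy, C.: Approximation algorithms for distributionally-robust stochastic optimization with black-box distributions. In: Proc. of STOC (2019)

[18] Manurangsi, P.: Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In: Proc. of STOC (2017)

[19] Müller, A., Stoyan, D.: Comparison Methods for Stochastic Models and Risks. Wiley (2002)

[20] Pál, M., Tardos, É.: Group strategyproof mechanisms via primal-dual algorithms. In: Proc. of FOCS (2003)

[21] Ravi, R., Sinha, A.: Hedging uncertainty: approximation algorithms for stochastic optimization problems. Math. Program. **108**, 97–114 (2006)

[22] Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. J. Bank. Finance **26**, 1443–1471 (2002)

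[23] Shao, J., Xu, D.: An approximation algorithm for the risk-adjusted two-stage stochastic facility location problem with penalties. J. Oper. Res. Soc. China **1** (2013)

[24] Shmoys, D.B., Tardos, É., Aardal, K.: Approximation algorithms for facility location problems. In: Proc. of STOC, pp. 265–274 (1997)

[25] So, A.M., Zhang, J., Ye, Y.: Stochastic combinatorial optimization with controllable risk aversion level. Math. Oper. Res. **34**, 522–537 (2009)

[26] Swamy, C.: Risk-averse stochastic optimization: probabilistically-constrained models and algorithms for black-box distributions. In: Proc. of SODA (2011)
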